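# A sharp smoothness threshold for exact rejection by non-homogeneous super-twisting controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how smooth a perturbation must be for the continuous-time super-twisting controller with exponent $\alpha>1/2$ to reject it exactly. The gains may be constant or barrier-adapted, provided that near the origin they are positive smooth functions of $|s|$ and the integral gain exceeds the perturbation rate bound. The critical smoothness is $2\alpha$ derivatives. For every bounded class of smoother perturbations, the origin is locally uniformly asymptotically stable, in finite time if $\alpha<1$. Every rougher class, however small, contains perturbations that prevent convergence. At the critical smoothness, an exact gain threshold separates the two behaviours, and it is computed in closed form for $\alpha\le1$. For constant gains, and for semidefinite barrier gains with positive floors, the order of the global worst-case accuracy at large proportional gain is also determined.

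## I. INTRODUCTION

Super-Twisting Sliding Mode Control (STSMC) cancels rate-bounded perturbations in finite time with a continuous input [2]. For the classical exponent $\alpha=1/2$, the admissible gains are known exactly [3]. When the rate bound is unknown, barrier functions can be used to confine the sliding variable to a prescribed interval [4].

Vié, Fridman, Galeazzi and Papageorgiou [1] extend barrier adaptation to semidefinite barriers, several layers and a general exponent $\alpha$. Their objective is confinement. They record that invariance of the origin under non-vanishing perturbations has not been established for $1/2<\alpha<1$ or $\alpha>1$. This leaves open how far confinement can be improved towards exact rejection.

Non-homogeneous STSMC has been analysed with strict Lyapunov functions [5] and with majorant trajectories [6]. Those analyses use bounds on the size of the perturbation terms. Additional smoothness is known to help at $\alpha=1$, where the law is closely related to the Robust Integral of the Sign of the Error (RISE) controller. That controller rejects perturbations with two bounded derivatives [7], [8].

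This paper shows that one derivative at $\alpha=1/2$ and two at $\alpha=1$ are instances of a sharp rule. For gains that are positive and smooth in $|s|$ near the origin, with the integral gain above the rate bound, the contributions are:

- Local exact rejection of perturbations with more than $2\alpha$ derivatives, for every $\alpha>1/2$ (Proposition 1).
- A matching counterexample below $2\alpha$ derivatives, whatever the outer layers. For merely rate-bounded perturbations, the origin is not even invariant (Proposition 2).
- The exact local gain threshold at $2\alpha$ derivatives (Propositions 1, 2 and 5).
- Matching global upper and lower bounds on the accuracy at large proportional gain, for constant gains and for the gains of [1] with positive floors (Proposition 3).

Three classical ideas are used. The Lyapunov function for smooth perturbations is a higher-order adiabatic invariant, in the spirit of [9] and, for non-smooth systems, [10]. The counterexample supplies energy by resonance, as in the Fermi–Ulam problem [11]. The extremal Hölder function comes from the Korneichuk–Stechkin lemma [12]. The versions needed here are proved below.

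Section II states the problem. Section III proves the threshold, Section IV treats global behaviour, and Section V evaluates the threshold. Section VI concludes.

## II. PROBLEM FORMULATION

Consider $\dot s=u+d(t)$ with $u=-k_1\lfloor s\rceil^\alpha+u_I$ and $\dot u_I=-k_2\operatorname{sgn}s$, where $\lfloor s\rceil^\alpha=|s|^\alpha\operatorname{sgn}s$. With $\phi=u_I+d$ and $\delta=\dot d$, the closed loop is

$$\dot s=\phi-w(s),\qquad \dot\phi=-k_2(s)\operatorname{sgn}s+\delta(t),\qquad w(s)=k_1(s)\lfloor s\rceil^\alpha. \tag{1}$$

Solutions are Filippov solutions. Except in Section IV-B, $\alpha>1/2$ and $\gamma=2\alpha-1$.

The semidefinite barrier gains of [1] are

$$k_{1,\alpha}(s)=\frac{|s|}{(\epsilon-|s|)^{\alpha+1}},\qquad k_{2,\alpha}=k_{1,\alpha}^2. \tag{2}$$

They cannot reject even a ramp exactly, since a constant $\delta>0$ creates an equilibrium with $s>0$ and $k_{2,\alpha}(s)=\delta$. Positive gains at the origin are therefore considered.

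**Assumption.** For $|s|\le x_0$, the gains are $k_i(s)=\kappa_i h_i(|s|)$, where $h_i\in C^\infty[0,x_0]$, $h_i(0)=1$ and $\kappa_1>0$. The rate bound $\Delta$ satisfies $0<\Delta<\kappa_2$.

This covers constant gains, the gains (2) with positive floors or offsets, and any arrangement of outer layers.

For $r>0$, write $r=n+\beta$, with $n=0$ if $r\le1$ and $n=\lfloor r\rfloor$ if $r>1$. For $H>0$, define

$$[\delta]_r=\operatorname*{ess\,sup}_{t\ne t'}\frac{|\delta^{(n)}(t)-\delta^{(n)}(t')|}{|t-t'|^\beta},\qquad \mathcal P_r=\{\delta:\ |\delta|\le\Delta,\ [\delta]_r\le H\}.$$

Derivatives are weak derivatives. Thus $[\delta]_1$ is the Lipschitz constant, and for integers $r\ge2$, $[\delta]_r$ is the oscillation of $\delta^{(r)}$. The case $r=\gamma$ means that $d$ has $2\alpha$ derivatives.

On each unit interval, $\delta\in\mathcal P_r$ is within $H$ of a polynomial of degree $n$, in all derivatives up to order $n$. By equivalence of norms on polynomials, $\delta,\dots,\delta^{(n)}$ are bounded uniformly over $\mathcal P_r$. In particular,

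$$|\delta(t)-\delta(t')|\le C|t-t'|^{\min(r,1)}. \tag{3}$$

For $|c|<\kappa_2$, the *frozen orbit* $(s_c,\phi_c)(\tau)$ solves

$$s_c'=\phi_c,\qquad \phi_c'=c-\kappa_2\operatorname{sgn}s_c,\qquad (s_c,\phi_c)(0)=(0,1).$$

It consists of two parabolic arcs and has period $T_c=2/(\kappa_2-c)+2/(\kappa_2+c)$. Define the dissipation and the largest energy supply per turn by

$$D(c)=\int_0^{T_c}(\kappa_2-c\operatorname{sgn}s_c)|s_c|^\alpha d\tau,\qquad A_r(c)=\sup_f\int_0^{T_c}f\phi_c\,d\tau,$$

where $f$ ranges over $T_c$-periodic functions with $[f]_r\le1$. Both quantities are positive, even and continuous in $c$. For $A_r$, continuity follows by rescaling the period to one, since the admissible functions of zero mean are uniformly bounded. The threshold is

$$H^*=\kappa_1\min_{|c|\le\Delta}\frac{D(c)}{A_\gamma(c)}. \tag{4}$$

The size of the state is measured by $\rho=(\phi^2+2\kappa_2|s|)^{1/2}$.

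## III. EXACT REJECTION INSIDE THE BARRIER

This section first derives an energy balance near the origin. The balance then yields both the convergence result and the counterexample.

### A. Motion near the origin

Put $\xi(v)=v^{\min(r,1)}+\kappa_1v^\gamma$. Constants in this subsection may depend on the number of turns $N$ introduced below, but not on $\kappa_1$, on $\delta\in\mathcal P_r$ or on the solution. The notation $o(1)$ refers to $\xi\to0$ with $N$ fixed, with the same uniformity.

Let $(\sigma,\psi)=(s_0,\phi_0)$ and introduce polar coordinates $s=\rho^2\sigma(\theta)$, $\phi=\rho\psi(\theta)$. Note that $\psi^2+2\kappa_2|\sigma|=1$. Define

$$E(s,\phi,c)=\tfrac12\phi^2+U(|s|)-cs,\qquad U(x)=\int_0^xk_2(y)\,dy.$$

For small $\rho$, $E$ is comparable to $\rho^2$. For constant $c$,

$$\dot E=\phi(\delta-c)-(k_2-c\operatorname{sgn}s)|w|. \tag{5}$$

Away from the origin, solutions cross $s=0$ transversally. The chain rule therefore gives, almost everywhere,

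$$\rho^2\dot\rho=-E_\theta-\kappa_2\rho|w|,\qquad \rho^2\dot\theta=E_\rho-\psi w, \tag{6}$$

with the partial derivatives evaluated at $c=\delta(t)$.

Given a nonzero state at time $t_0$, put $c=\delta(t_0)$ and write the state as $(v^2s_c(\tau_0),v\phi_c(\tau_0))$. Then $v$ is comparable to $\rho(t_0)$. Its *window* is $[t_0,t_1]$, where $t_1=t_0+vNT_c$. Time is rescaled by $t=t_0+v(\tau-\tau_0)$.

**Lemma 1.** If $\xi=\xi(v)$ is small, the polar coordinates of $(s/v^2,\phi/v)$ differ by $O(\xi)$ from those of $(s_c,\phi_c)(\tau)$ for $0\le\tau-\tau_0\le(N+1)T_c$. Consequently,

$$\int_{t_0}^{t_1}(k_2-c\operatorname{sgn}s)|w|\,dt=\kappa_1v^{\gamma+2}\big(ND(c)+o(1)\big). \tag{7}$$

*Proof.* Let $\tilde\rho=\rho/v$. While $\tilde\rho$ stays in a fixed compact subset of $(0,\infty)$, (3) and (6) give

$$\tilde\rho'=c\psi(\theta)+O(\xi),\qquad \theta'=\frac{1-2c\sigma(\theta)}{\tilde\rho}+O(\xi).$$

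The leading vector field is Lipschitz and generates the frozen orbit. Gronwall's inequality proves the first claim, and substitution gives (7). ∎

The variation of $\delta$ changes the energy by much more than (7) when $\gamma>1$. The next lemma replaces the energy by a quantity that responds, to leading order, only to the highest derivative of $\delta$.

**Lemma 2.** For small $\rho>0$ there is a function $\mu$ of the state and of the current values of $\delta$ and its derivatives, with $\rho/C\le\mu\le C\rho$, that has the following property. For each $\eta>0$ there are $N$ and $\xi_0>0$ such that every window with $\xi(v)\le\xi_0$ satisfies

$$\ln\frac{\mu(t_1)}{\mu(t_0)}\le N\Big[v^r\big(HA_r(c)+\eta\big)-\kappa_1v^\gamma\big(D(c)-\eta\big)\Big]. \tag{8}$$

*Proof for $r\le1$.* Write $T=T_c$ and let $p$ be a time at which $s_c$ is maximal. The function $\phi_c$ is odd about both $p$ and $p+T/2$. At all times $p+T/4+jT/2$, the function $s_c$ takes the same value $\lambda(c)$, which is continuous in $c$.

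These times divide the axis into half-periods. Let $[f]_r\le1$. Pairing points symmetric about the centre of each half-period bounds $\int f\phi_c$ over two consecutive half-periods by

$$\int_0^{T/2}\big(2\min\{u,T/2-u\}\big)^r|\phi_c(p+u)|\,du. \tag{9}$$

Let $\omega$ be the $T$-periodic triangular wave that is odd about $p$ and satisfies $\omega(p+u)=\min\{u,T/2-u\}$ for $0\le u\le T/2$. The function $f=-2^{r-1}\lfloor\omega\rceil^r$ has $[f]_r\le1$ and attains (9). Hence (9) equals $A_r(c)$.

Set

$$\mu=E(s,\phi,\delta)^{1/2}\exp\int_0^\delta\lambda(y)\,dy.$$

On a window, let $f(\tau)=v^{-r}(\delta(t)-c)$, so that $[f]_r\le H$ and $f(\tau_0)=0$. Use (5), Lemma 1 and the identity $E(s,\phi,\delta)=E(s,\phi,c)-(\delta-c)s$. They give

$$\ln\frac{\mu(t_1)}{\mu(t_0)}=v^r\big(J(\tau_0,\tau_0+NT)+o(1)\big)-\kappa_1v^\gamma\big(ND(c)+o(1)\big),$$

where

$$J(a,a')=\int_a^{a'}f\phi_c\,d\tau-\big[f\,(s_c-\lambda(c))\big]_a^{a'}.$$

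The quantity $J$ is additive over intervals and unchanged when a constant is added to $f$. The window contains $N-1$ pairs of consecutive half-periods. On each pair the boundary term vanishes, so $J\le HA_r(c)$. The two remaining intervals have total length $T$ and contribute at most a constant independent of $N$. Taking $N$ large and then $\xi_0$ small proves (8).

*Proof for $r>1$.* Let $S_0=\phi_c$, and let $S_{j+1}$ be the periodic primitive of $S_j$ with zero mean in $\tau$. On the frozen orbit,

$$\rho=b(\theta,c):=(1-2c\sigma(\theta))^{-1/2},\qquad d\tau=b^3d\theta.$$

The $S_j$ can therefore also be regarded as functions of $(\theta,c)$.

*Step 1: almost invariant curves.* Let $z_j$ stand for $\delta^{(j)}$, and let $\mathcal T=\sum_jz_{j+1}\partial_{z_j}$. In Steps 1–3, $b$, $S_j$ and $\nu:=T_c^{-1/3}$ are evaluated at $c=z_0$. Curves are sought in the form

$$\rho=R(\theta,z,\mu)=\mu\sum_{j=0}^n\mu^jR_j(\theta,z_0,\dots,z_j),\qquad R_0=\nu b.$$

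All coefficients will be continuous and periodic in $\theta$, smooth in $z$, and jointly smooth on each of the arcs $\sigma\ge0$ and $\sigma\le0$. Define $M_j$ and $E_j$ by the Taylor expansions

$$R^3/3=\mu^3\sum_j\mu^jM_j,\qquad E|_{\rho=R,\,c=z_0}=\mu^2\sum_j\mu^jE_j.$$

Since $E=\rho^2/(2b^2)+O(\rho^4)$, one has $E_0=\nu^2/2$. Also $\oint M_0\,d\theta=1/3$. For $j\ge1$,

$$E_j=(\nu/b)R_j+\cdots,\qquad M_j=\nu b^3E_j+\cdots, \tag{10}$$

where the omitted terms depend only on $\theta,z_0,R_0,\dots,R_{j-1}$. Determine $R_1,\dots,R_n$ successively by

$$\partial_\theta E_j=-\mathcal TM_{j-1},\qquad \oint M_j\,d\theta=0. \tag{11}$$

The first equation has a periodic solution because $\oint M_{j-1}\,d\theta$ does not depend on $z$. By (10), the second equation fixes its constant of integration uniquely.

*Step 2: the highest derivative.* For $0\le j\le n$,

$$\partial_{z_j}M_j=(-1)^j\nu^{j+3}b^3S_{j+1}. \tag{12}$$

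Indeed, $\partial_{z_0}M_0=\nu^3b^3(\nu'/\nu+s_c)$ has zero integral in $\theta$, so the bracket is $S_1$. If (12) holds for $j-1$, then (11) gives

$$\partial_\theta\partial_{z_j}E_j=(-1)^j\nu^{j+2}b^3S_j. \tag{13}$$

Integrating (13), and using (10) and $\oint M_j\,d\theta=0$, proves (12) for $j$.

Now replace $z_n$ by zero in $R_n$, so that $R$ depends only on $\theta,\mu,z_0,\dots,z_{n-1}$. This subtracts $z_n\partial_{z_n}E_n$ from $E_n$ and leaves the lower coefficients unchanged. By (11) and (13),

$$Q:=\mathcal T(R^3/3)+\partial_\theta\big(E|_{\rho=R}\big)=-(-1)^n(\nu\mu)^{n+2}b^3S_nz_n+O(\mu^{n+3}).$$

The remainder is uniform because $z_0,\dots,z_n$ are bounded.

*Step 3: the derivative of $\mu$.* Since $R_\mu=\nu b+O(\mu)$, the equation $\rho=R(\theta,z,\mu)$ defines $\mu$, comparable to $\rho$. Differentiating this equation along a solution and using (6) gives

$$\rho^2R_\mu\dot\mu=-Q-\kappa_2\rho|w|+R_\theta\psi w.$$

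Here $\rho^2R_\mu=\mu^2\nu^3b^3(1+O(\mu))$ and $R_\theta=\mu\nu z_0\psi b^3+O(\mu^2)$. Moreover,

$$\kappa_2b^{-2}-z_0\psi^2\operatorname{sgn}\sigma=\kappa_2-z_0\operatorname{sgn}\sigma.$$

Therefore

$$\frac{\dot\mu}{\mu}=(-1)^n(\nu\mu)^{n-1}S_n\delta^{(n)}+O(\mu^n)-\frac{(\kappa_2-\delta\operatorname{sgn}s+O(\mu))|w|}{(\nu\mu)^2}.$$

On a window, Lemma 1 gives $\nu\mu=v(1+O(\xi))$, and $S_n$ differs by $O(\xi)$ from its value on the frozen orbit. Put $g(\tau)=(-1)^nv^{-\beta}\delta^{(n)}(t)$. Integration gives

$$\ln\frac{\mu(t_1)}{\mu(t_0)}=v^r\int_{\tau_0}^{\tau_0+NT_c}gS_n\,d\tau+O(v^n\xi)-\kappa_1v^\gamma\big(ND(c)+o(1)\big). \tag{14}$$

Since $n\ge1$ and $n+1>r$, the error $O(v^n\xi)$ is $o(v^r)+o(\kappa_1v^\gamma)$.

*Step 4: averaging.* The function $g$ satisfies $|g(\tau)-g(\tau')|\le H|\tau-\tau'|^\beta$. Integration by parts shows that $HA_r(c)$ is the supremum of $\int_0^{T_c}gS_n$ over *periodic* functions with this property. It remains to bound the integral in (14) by $N(HA_r(c)+\eta/2)$ for large $N$, uniformly in $c$, $\tau_0$ and $g$.

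If $\beta=0$, the integral is at most $\frac12NH\int_0^{T_c}|S_n|=NHA_r(c)$.

If $0<\beta<1$, it equals $N\int_{\tau_0}^{\tau_0+T_c}\bar gS_n$, where $\bar g(\tau)=N^{-1}\sum_{i=0}^{N-1}g(\tau+iT_c)$. The function $\bar g$ has the same Hölder bound, and

$$|\bar g(\tau+T_c)-\bar g(\tau)|\le HT_c^\beta N^{\beta-1}.$$

Suppose that the bound fails along a sequence $N\to\infty$. Subtract $\bar g(\tau_0)$ and apply the Arzelà–Ascoli theorem, with $c$ and $\tau_0\in[0,T_c]$ converging. The limit is periodic and has the same Hölder bound. By continuity of $A_r$, its integral against $S_n$ is at least $HA_r(c)+\eta/2$, a contradiction. ∎

### B. Convergence above the threshold

**Proposition 1.** Let $r>2\alpha-1$, or let $r=2\alpha-1$ and $H<H^*$. There are $\rho_0,K>0$ such that, for every $\delta\in\mathcal P_r$, every solution with $\rho(0)\le\rho_0$ satisfies

$$\rho(t)\le Km(t),\qquad \dot m=-m^\gamma/K,\quad m(0)=\rho(0),\quad m\ge0.$$

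In particular, the origin is invariant. Convergence takes finite time for $\alpha<1$, is exponential for $\alpha=1$, and satisfies $|s(t)|=O(t^{-1/(\alpha-1)})$ for $\alpha>1$.

*Proof.* Here constants may depend on $\kappa_1$. For small $\eta$ and $v$, the right-hand side of (8) is at most $-v^\gamma/C$, uniformly in $c$. Concatenate windows with endpoints $t_j$ and put $\mu_j=\mu(t_j)$. Then

$$\mu_{j+1}\le\mu_j-\mu_j^{1+\gamma}/C,\qquad t_{j+1}-t_j\le C\mu_j.$$

Since $\mu_j$ decreases, Lemma 2 remains applicable. The piecewise linear interpolant $\tilde m$ of the points $(t_j,\mu_j)$ satisfies $\dot{\tilde m}\le-\tilde m^\gamma/C$ and is comparable to $\rho$ by Lemma 1. Windows can accumulate only at a zero of $\rho$. Comparison thus proves the estimate up to the first such zero.

Suppose that $\rho(t_*)=0$ and $\rho>0$ on $(t_*,t']$. Starting the estimate at $t_0\downarrow t_*$ gives $\rho(t')\le K\rho(t_0)\to0$, a contradiction. Hence no solution leaves the origin. ∎

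### C. Resonance below the threshold

**Proposition 2.** Let $0<r<2\alpha-1$ and $H>0$, or let $r=2\alpha-1$ and $H>H^*$. There are $\rho_0,s_*>0$ with the following properties.

1. For every initial state with $0<\rho(0)\le\rho_0$, some $C^\infty$ function $\delta\in\mathcal P_r$ produces a solution with $\limsup_{t\to\infty}|s(t)|\ge s_*$.
2. If also $r<1$, some $\delta\in\mathcal P_r$ admits a solution that starts at the origin and satisfies the same inequality.

*Proof. Step 1: a resonant pulse.* Put $\chi_0=\kappa_1$ if $r=\gamma$, and $\chi_0=0$ otherwise. By the definition of $A_r$, by (4) and by mollification, there are $c\in[-\Delta,\Delta]$ and a smooth $T_c$-periodic $f$ with

$$[f]_r<H,\qquad \int_0^{T_c}f\phi_c>\chi_0D(c).$$

Let $F=\chi f$, where the smooth cutoff $0\le\chi\le1$ is supported in $[2G,NT_c-2G]$. It equals one there, except on two ramps obtained by stretching a fixed ramp to length $L$.

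As $L\to\infty$, one has $[F]_r\le[f]_r+o(1)$, uniformly in $N$ and $G$. To see this, note that $F^{(n)}-\chi f^{(n)}$ and its derivative are $O(1/L)$. If $\beta>0$, the $\beta$-Hölder constant of $\chi$ is $O(L^{-\beta})$. If $\beta=0$, then $f^{(n)}$ has zero mean, so its range contains that of $\chi f^{(n)}$.

Fix $L$ so that $[F]_r\le H$. Next fix $G\ge1$, with $2\sup|F^{(n)}|\le HG^\beta$ if $\beta>0$. The cutoff changes the integral by $O(L+G)$, so for large $N$,

$$I:=\int_0^{NT_c}F\phi_c>N\chi_0D(c).$$

Keeping $F$ fixed, move $c$ slightly so that $|c|<\Delta$ and this inequality persists.

*Step 2: the return map.* From the state $(0,v)$ at time $t_0$, with $v>0$ small, apply

$$\delta(t)=c+v^rF\big((t-t_0)/v\big). \tag{15}$$

This function belongs to $\mathcal P_r$. By Lemma 1, the $N$-th return to the half-line $\{s=0,\ \phi>0\}$ occurs after time $v(NT_c+o(1))$. The pulse is thus supported at distance at least $Gv$ from both ends of this interval. If $(0,\Pi(v))$ is the return point, (5) and (7) give

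$$\frac{\Pi(v)}v=1+v^r(I+o(1))-\kappa_1v^\gamma\big(ND(c)+o(1)\big). \tag{16}$$

Hence there are $\eta,\bar v>0$ such that

$$v+\eta v^{1+r}\le\Pi(v)\le2v\qquad(0<v\le\bar v). \tag{17}$$

The same computation with $F=0$ shows that, for $\bar v$ small, $N$ turns with $\delta=c$ map each $v\le2\bar v$ into $[v/2,v]$.

*Step 3: concatenation.* From a small nonzero state, apply $\delta=c$ until the half-line is reached. Then proceed in blocks of $N$ turns, using (15) when $v\le\bar v$ and $\delta=c$ otherwise. By (17), the return values eventually remain in $[\bar v/2,2\bar v]$. Since $\max s_c\ge1/(4\kappa_2)$, Lemma 1 gives

$$\limsup_{t\to\infty}|s(t)|\ge s_*:=\bar v^2/(32\kappa_2). \tag{18}$$

The concatenated function still satisfies $[\delta]_r\le H$. If $\beta=0$, all pulses have the same range of $n$-th derivatives, and this range contains zero. If $\beta>0$, only times $t,t'$ in different pulses need checking. For pulses of scales $v,v'$, one has $|t-t'|\ge G\max(v,v')$, and so

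$$|\delta^{(n)}(t)-\delta^{(n)}(t')|\le2\sup|F^{(n)}|\max(v,v')^\beta\le H|t-t'|^\beta.$$

This proves the first claim.

*Step 4: departure from the origin.* With $\theta$ as independent variable, the equations for $(\rho,t)$ are piecewise continuous in $\theta$ and locally Lipschitz in $(\rho,t,v)$. Thus $\Pi$ is continuous. By (17) and the intermediate value theorem, there are $v_j$, $j\le0$, with $v_0=\bar v$ and $\Pi(v_{j-1})=v_j$. If $r<1$, (17) gives

$$\sum_{j\le0}v_{j-1}\le C\sum_{j\le0}(v_j-v_{j-1})v_j^{-r}\le C\int_0^{\bar v}v^{-r}dv<\infty.$$

The corresponding blocks have finite total duration and can be placed so that they accumulate at $t=0$. Set $\delta(0)=c$. The resulting solution has bounded derivative and tends to the origin as $t\downarrow0$. Continuing it as in Step 3 proves the second claim. ∎

Taking $r<\min(1,2\alpha-1)$ answers the invariance question of [1] for rate-bounded perturbations. For every $\alpha>1/2$ and all positive constant gains, an arbitrarily small continuous $\delta$ admits a solution that leaves the origin.

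## IV. GLOBAL BEHAVIOUR OF THE BARRIER DESIGN

### A. Accuracy with gain floors

Consider either constant gains $k_i=\kappa_i$ on $\mathbb R$, or the gains (2) with floors,

$$k_i(s)=\max\{\kappa_i,k_{i,\alpha}(s)\},\qquad |s|<\epsilon. \tag{19}$$

Let $\operatorname{Acc}(\kappa_1)$ be the supremum of $\limsup_{t\to\infty}|s(t)|$ over $\delta\in\mathcal P_r$ and all solutions starting in the domain of the gains.

**Proposition 3.** Fix $\alpha>1/2$, $r,H,\epsilon>0$ and $\kappa_2>\Delta>0$. For all sufficiently large $\kappa_1$, every solution remains in the domain for all time, and:

1. If $r\ge2\alpha-1$, every solution converges to the origin, in finite time when $\alpha<1$.
2. If $r<2\alpha-1$, then, with $C$ independent of $\kappa_1$,

$$C^{-1}\kappa_1^{-2/(2\alpha-1-r)}\le\operatorname{Acc}(\kappa_1)\le C\kappa_1^{-2/(2\alpha-1-r)}.$$

*Proof.* For large $\kappa_1$, both gains are constant on an interval $|s|\le x_0$ independent of $\kappa_1$. Put $\ell=\kappa_1^{-1/\gamma}$.

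*Step 1: large half-turns contract.* The function $w$ increases to infinity at the right end of its domain. While $s>0$, one has $\dot\phi\le-(\kappa_2-\Delta)$. Thus $s$ stays away from that end and reaches zero in finite time. The case $s<0$ is symmetric.

A half-turn from $(0,v)$, $v>0$, satisfies $s\le x:=w^{-1}(v)$ and ends at some $(0,-v_+)$ with $v_+\ge0$. Once $\phi\le0$, the quantity $\phi^2/2+U(s)+\Delta s$ has derivative $\phi(\delta+\Delta)-(k_2+\Delta)w\le0$. Hence

$$v_+^2\le2(U(x)+\Delta x)=\Gamma(x)v^2,\qquad \Gamma(x):=\frac{2(U(x)+\Delta x)}{w(x)^2}.$$

Where the gains are constant, $\Gamma(x)\le1/4$ for $x\ge x_1:=(8(\kappa_2+\Delta))^{1/\gamma}\ell^2$. For (19), one has $\int_0^xk_{1,\alpha}^2\le(\epsilon-x)k_{1,\alpha}(x)^2$. On $[x_0,\epsilon)$ this gives

$$\Gamma(x)\le C\kappa_1^{-2}+C(\epsilon-x)\min\{1,k_{1,\alpha}(x)^2/\kappa_1^2\},$$

which tends to zero uniformly as $\kappa_1\to\infty$.

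In both cases, $v_+\le\frac12\max\{v,w(x_1)\}$, and $w(x_1)=C\ell$. Half-turns can accumulate only at the origin. Every solution therefore reaches the origin or eventually remains in $\rho\le C\ell$.

*Step 2: entry into the local region.* Fix $\rho_1>0$. For large $\kappa_1$, every solution enters $\rho\le\rho_1\ell$. Otherwise, take counterexamples with $\kappa_1\to\infty$, shift time, and rescale $(s,\phi,t)$ by $(\ell^2,\ell,\ell)$.

By Step 1, (3) and the Arzelà–Ascoli theorem, a subsequence converges to a solution with gains $1,\kappa_2$ and constant $\delta=c$. This solution remains in $\rho_1\le\rho\le C$. By (5), $\int_0^\infty|s|^\alpha dt<\infty$. Barbalat's lemma gives $s\to0$ and then $\dot s\to0$. Thus $\phi\to0$, a contradiction.

*Step 3: upper bounds.* Apply Lemma 2 with $\eta=\frac12\min D$. There is $C_1$ such that (8) is at most $-\kappa_1v^\gamma/C$ whenever $\xi(v)\le\xi_0$ and $\kappa_1v^{\gamma-r}\ge C_1$. Choose $\rho_1$ so small that, for large $\kappa_1$, the first condition holds for all $v\le C\rho_1\ell$.

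If $r\ge\gamma$, the second condition also holds there for large $\kappa_1$. The proof of Proposition 1 then gives the first claim.

If $r<\gamma$, put $\rho_*=\kappa_1^{-1/(\gamma-r)}=o(\ell)$. Windows with $v\ge C\rho_*$ contract $\mu$ by a factor bounded away from one for fixed $\kappa_1$. All other windows stay in $\rho\le C'\rho_*$ by Lemma 1. After a visit to the origin, the same argument restarts from arbitrarily small states. Hence $\limsup\rho\le C''\rho_*$, which gives the upper bound.

*Step 4: lower bound.* For $r<\gamma$, the pulse $F$ does not depend on $\kappa_1$. By (16), the construction of Proposition 2 works with $\bar v=a\rho_*$ for a small fixed $a>0$ and all large $\kappa_1$. Then (18) gives the lower bound. ∎

### B. Adaptation outside the barrier

Exponents below $1/2$ meet a different obstruction. For $|s|\ge\epsilon$, the gains in [1] follow

$$\dot k_1=k_1/|\dot s|,\qquad \dot k_2=k_2/(2|s|^{1-\alpha}). \tag{20}$$

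Proposition 2 of [1] asserts that the barrier set is then reached in finite time. For $\alpha<1/2$, this fails without further restrictions.

**Proposition 4.** Let $0<\alpha<1/2$, let the initial gains $k_1^0,k_2^0$ be positive, and let $\delta\equiv\Delta>k_2^0+1/(1-2\alpha)$. Then (1) with the gains (20) has a solution with $s>\epsilon$ at all times and $s\to\infty$.

*Proof.* Choose $1/(1-2\alpha)<a<a'<\Delta-k_2^0$. The system is autonomous, so start at a large time $t_0$, with $s=at_0^2/2$ and $\phi=a't_0$. Initially $\dot s>at$ and $k_2<\Delta-a'$. While these two inequalities hold,

$$a't\le\phi\le\Delta t,\qquad at^2/2\le s\le\Delta t^2/2,\qquad k_1\le k_1^0(t/t_0)^{1/a}.$$

Since $1/a+2\alpha<1$, it follows that $k_1s^\alpha/t\le Ct_0^{2\alpha-1}$ and $\ln(k_2/k_2^0)\le Ct_0^{2\alpha-1}$. For large $t_0$, both inequalities therefore hold with a fixed margin and never fail. ∎

## V. EXPLICIT THRESHOLD

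For $\alpha\le1$, the optimisation in (4) can be completed by hand.

**Proposition 5.** Let $1/2<\alpha\le1$, $q=(\kappa_2-\Delta)/(\kappa_2+\Delta)$ and $B_\alpha=\int_{-1}^1(1-u^2)^\alpha du$. Then

$$H^*=\kappa_1(\kappa_2-\Delta)^\alpha\,\frac{2^{2-\alpha}\alpha B_\alpha(1+q^\alpha)}{(1+q)\left[(1+q)^{2\alpha}-\dfrac{(2q)^{2\alpha}}{2\alpha+1}\right]}.$$

*Proof.* For $c\ge0$, put $x=1/(\kappa_2-c)$ and $y=1/(\kappa_2+c)$, and let $q=y/x$ vary with $c$. For $0\le u\le x+y$, one has $|\phi_c(p+u)|=\min\{u/x,(x+y-u)/y\}$. Direct integration, using (9), gives

$$D(c)=2^{-\alpha}B_\alpha x^\alpha(1+q^\alpha),\qquad A_\gamma(c)=\frac{(1+q)x^{2\alpha}}{4\alpha}\left[(1+q)^{2\alpha}-\frac{(2q)^{2\alpha}}{2\alpha+1}\right].$$

It remains to show that $D/A_\gamma$ is nondecreasing in $q\in(0,1]$. Put $a=2\alpha$, $u=2q/(1+q)$ and $z=u^a/(a+1)$, so that $1/x=\kappa_2u$. Since $q^\alpha/(1+q^\alpha)\ge u/2$,

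$$2(1-z)\,q\frac{d}{dq}\ln\frac{D}{A_\gamma}\ge a-(1+a)u+\frac{u^a(a+u)}{a+1}.$$

The right-hand side vanishes at $u=1$. Its derivative on $[0,1]$ is at most $-a+a^2/(a+1)<0$, so it is nonnegative there. The minimum in (4) is therefore attained at $c=\Delta$. ∎

For example, when $\alpha=3/4$, the critical class consists of rates that are Hölder continuous of order $1/2$. As $\Delta/\kappa_2\to0$, the critical Hölder constant tends to approximately $1.51\,\kappa_1\kappa_2^{3/4}$.

## VI. CONCLUSIONS AND FUTURE WORK

For $\alpha>1/2$ and the gains of Section II, confinement can be improved to local exact rejection when the perturbation has more than $2\alpha$ derivatives. It cannot be so improved over any class with fewer. At the critical smoothness, the outcome is decided by $H^*$, which depends on the gains only through their values at the origin. Reshaping the barrier or adding outer layers does not move this threshold. Sufficiently large floors on the gains of [1] give exact rejection throughout the barrier set when $r\ge2\alpha-1$, and accuracy of order $\kappa_1^{-2/(2\alpha-1-r)}$ otherwise.

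The boundary case $H=H^*$ remains open, as does whether $H<H^*$ already implies global convergence. Gains with memory near the origin and sampled implementations are not covered.
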